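# OMP AND CONTINUOUS DICTIONARIES: $O(k)$-STEP RECOVERY IS POSSIBLE IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many iterations orthogonal matching pursuit (OMP) needs to recover a $k$-sparse signal exactly in a continuous dictionary with parameters in $\mathbb R^D$, with no assumption on signs or separation. For $D\ge2$, the best bound known so far is $k^D$, for Laplace-type dictionaries. In each dimension $D\ge2$, we construct a translation-invariant isotropic dictionary for which $Ck$ iterations suffice for all $k$, where $C$ depends only on the dictionary. The pulses whose translates enjoy such a linear bound are dense in the unit sphere of $L_2(\mathbb R^D)$. For the isotropic stretched exponential and Matérn kernels with a sufficiently small exponent, OMP also always terminates. Its worst-case number of steps is then of order $k\log\log(1/\Delta)$, for large $k$ and small separation $\Delta$. All results assume noiseless data and exact atom selection.

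**Index Terms**— Sparse representation, continuous dictionaries, orthogonal matching pursuit, delayed recovery.

## 1. INTRODUCTION

Many inverse problems amount to identifying the parameters and weights of a short expansion

$$\mathbf y=\sum_{\ell=1}^k c_\ell\,\mathbf a(\theta_\ell^\star),\qquad c_\ell\in\mathbb R\setminus\{0\},\tag{1}$$

where the atoms $\mathbf a(\theta)$ are unit vectors of a Hilbert space $\mathcal H$ that depend continuously on $\theta\in\mathbb R^D$. Spike deconvolution is the standard example. The basic greedy method for this task is *Orthogonal Matching Pursuit* (OMP) [1], recalled in Alg. 1.

> **Algorithm 1:** OMP
>
> **Input:** $\mathbf y$. Set $X=\emptyset$ and $\mathbf r=\mathbf y$.
>
> **While** $\mathbf r\ne0$:
> 1. add to $X$ a maximizer of $\theta\mapsto|\langle\mathbf a(\theta),\mathbf r\rangle_{\mathcal H}|$;
> 2. let $\mathbf r$ be the residual of the least-squares fit of $\mathbf y$ by $\{\mathbf a(\theta):\theta\in X\}$.
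>
> **Output:** $X$ and the least-squares coefficients.

For finite dictionaries, there are two classical guarantees. Tropp's exact recovery condition characterizes the supports that are always found in $k$ steps [2]. Zhang showed that a restricted isometry property yields recovery in $30k$ steps, some of which may select wrong atoms [3]. A continuous dictionary contains arbitrarily correlated atoms, so it has no restricted isometry property. Guarantees for convex methods in this setting typically assume separated parameters or positive weights [4, 5, 6].

Elvira, Gribonval, Soussen and Herzet discovered that OMP can do without both assumptions [7]. For $D=1$ and the Laplace kernel, it recovers every signal (1) in $k$ steps. They also showed that this fails for the Laplace kernel in dimension two. In [8], they turned to *delayed* recovery. For the kernels $\exp(-\lambda\|\theta-\theta'\|_p^p)$ with $0<p\le1$, OMP never leaves the Cartesian grid generated by the support, and so stops within $k^D$ steps. To our knowledge, this is the best separation-free bound available for a continuous dictionary with $D\ge2$. Its proof relies on singularities along coordinate hyperplanes, which isotropic kernels do not have. In kernel interpolation, where OMP is called the $f$-greedy algorithm, convergence rates are known for Sobolev kernels [9, 10], but they do not give termination.

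In this work, we show that a number of steps linear in $k$ is achievable in every dimension, with a single dictionary for all $k$. This order is optimal, since at least $k$ steps are needed. We also find the worst-case order for two standard isotropic families with small exponents.

Section 2 fixes the setting and Section 3 states the results. Section 4 explains the mechanism and its limits. Complete proofs are given in App. A.

## 2. CONTINUOUS DICTIONARIES AND DELAYED RECOVERY

### 2.1. Continuous dictionaries

Throughout, $D\ge2$ and $|\cdot|$ is the Euclidean norm. We consider dictionaries with a translation-invariant kernel,

$$\langle\mathbf a(\theta),\mathbf a(\theta')\rangle_{\mathcal H}=K(\theta-\theta'),\qquad K(x)=(2\pi)^{-D}\int\widehat K(\xi)e^{i\xi\cdot x}\,d\xi,$$

where $\widehat K$ is even, integrable and everywhere positive. Each such kernel is realized in $L_2(\mathbb R^D)$ by the translates $\mathbf a(\theta)=g(\cdot-\theta)$ of any real pulse with $|\widehat g|^2=\widehat K$. Distinct atoms are linearly independent because $\widehat K>0$. The maximizer in Alg. 1 exists because $K$ is continuous and vanishes at infinity.

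### 2.2. Delayed recovery

Let $S=\{\theta_\ell^\star\}_{\ell=1}^k$. Its *separation* $\Delta$ is the least distance between two of its points, with $\Delta=\infty$ if $k=1$.

We say that OMP *uniformly recovers $S$ in $n$ steps* if the residual vanishes after at most $n$ iterations, for all weights in (1) and every way of breaking ties. By linear independence, the output then contains $S$, with the true weights on $S$ and zero weights elsewhere.

## 3. UNIFORM RECOVERY FOR CONTINUOUS DICTIONARIES

Constants written $C_K$ or $c_K$ are positive and depend only on the kernel, and hence on $D$.

### 3.1. Uniform recovery in $O(k)$ steps

With a Gaussian kernel, OMP makes a wrong first selection even for two positive spikes [8, Example 1]. Our dictionary mixes Gaussians of geometrically decreasing widths. For $\lambda>1$ and $p>0$, let

$$K_{\lambda,p}(x)=(1-\lambda^{-p})\sum_{j\ge0}\lambda^{-jp}\exp\!\big(-\lambda^{2j}|x|^2\big).\tag{2}$$

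**Theorem 1.** *Let $D\ge2$, let $\lambda$ be large enough in terms of $D$, and let $p>0$ be small enough in terms of $D$ and $\lambda$. For $K=K_{\lambda,p}$ and every $k$, OMP uniformly recovers every support of size $k$ in $C_Kk$ steps.*

*The same holds for $K=(1-\varepsilon)K_0+\varepsilon K_{\lambda,p}$, where $0<\varepsilon<1$ and $K_0$ is any real even Schwartz function with $\widehat K_0\ge0$ and $K_0(0)=1$.*

The bound does not depend on the positions, signs or dynamic range of the spikes. The second statement implies that any pulse can be given this property by an arbitrarily small perturbation.

**Corollary 1.** *Let $D\ge2$. The real unit-norm pulses $g$ whose translates allow uniform recovery of every support of size $k$ in $C_gk$ steps, for all $k$, are dense in the unit sphere of real $L_2(\mathbb R^D)$.*

### 3.2. Standard isotropic kernels

Consider now the stretched exponential kernel and the Matérn kernel of smoothness $p/2$:

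$$K(x)=e^{-|x|^p}\qquad\text{or}\qquad\widehat K(\xi)\propto(1+|\xi|^2)^{-(D+p)/2}.\tag{3}$$

**Theorem 2.** *Let $D\ge2$, let $p>0$ be small enough in terms of $D$, and let $K$ be as in (3).*

*(i) OMP uniformly recovers every support of size $k$ and separation $\Delta$ in $C_Kk\log\log(16+1/\Delta)$ steps.*

*(ii) There are $k_0$ and $\Delta_0>0$, depending on $K$, with the following property. For all $k\ge k_0$ and $0<\Delta\le\Delta_0$, there is a signal with at most $k$ atoms and separation $\Delta$ on which every run of OMP takes at least $c_Kk\log\log(1/\Delta)$ steps.*

For these kernels, recovery is always exact, but no bound in terms of $k$ alone exists.

### 3.3. A general sufficient condition

Both upper bounds come from one theorem. Put $\Phi=K(0)-K$. Let $0<p\le1/2$, and let $\mathbf A=(A_n)_{n\ge0}$ be a sequence of numbers at least 1.

**Definition 1.** The kernel $K$ is *$(p,\mathbf A)$-rough* if $\widehat K$ is smooth and positive and, after multiplying $K$ by a positive constant,

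$$\widehat K(\xi)\ge A_0^{-1}p|\xi|^{-D-p},\qquad|\partial^\alpha\widehat K(\xi)|\le A_{|\alpha|}\,p\,|\xi|^{-D-p-|\alpha|}\tag{4}$$

for each multi-index $\alpha$ and all large $|\xi|$, and

$$\big|\Phi(x)-|x|^p\big|\le A_0\,p\,|x|^p\tag{5}$$

for all small $|x|$. The thresholds may depend on $K$ and $\alpha$.

**Definition 2.** With the same normalization, let

$$\mathbf j_t(x)=\big(p^{-1}t^{|\alpha|-p}\,\partial^\alpha K(x)\big)_{1\le|\alpha|\le D}.$$

A $(p,\mathbf A)$-rough kernel is *$(p,\mathbf A)$-balanced* if, for all small $t$, the convex hull of $\{\mathbf j_t(x):t/A_0\le|x|\le t\}$ contains the ball of radius $1/A_0$ about the origin.

**Theorem 3.** *For every $D\ge2$ and $\mathbf A$, there is $p_0>0$ such that the following holds for $p\le p_0$. If $K$ is $(p,\mathbf A)$-rough, OMP uniformly recovers every support of size $k$ and separation $\Delta$ in $C_Kk\log\log(16+1/\Delta)$ steps. If $K$ is $(p,\mathbf A)$-balanced, $C_Kk$ steps suffice.*

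## 4. MECHANISM AND DISCUSSION

**Where wrong selections occur.** We first outline the proof. A selected point keeps away from earlier selections by a fixed fraction of its distance to $S$. By packing, only $O(k)$ selections lie outside the *necks*, which are the long empty annuli around tight clusters of $S$. There are fewer than $2k$ necks.

When $p$ is small, the residual correlation in a neck is close, on average, to a function of $|x|^p$. This function obeys a strong maximum principle, which forces successive selections in the neck to move inward. For a rough kernel, the logarithmic length of the remaining neck shrinks geometrically, which gives the double logarithm. For a balanced kernel, a mean value formula with positive weights sends the second selection directly to the inner end of the neck.

**Tightness of the conditions.** The function $|x|^p$ is subharmonic, so the kernels (3) are not balanced. A suitable cluster then creates a well whose rim keeps rising outward, and OMP repeatedly selects points far from the cluster. This is the source of Th. 2(ii), which shows that roughness alone does not give a linear bound.

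**Discussion.** Several tools are classical. The energy estimates are Caccioppoli inequalities, closed by an absorption argument in the style of Simon [11]. The packing argument follows Ruppert's analysis of mesh refinement [12]. The count of scales uses Gonzalez's farthest-point ordering [13], in the spirit of well-separated decompositions [14].

The threshold on $p$ comes from a compactness argument and is not explicit. The constants produced by the proof are very large. The results do not cover the isotropic Laplace kernel $e^{-|x|}$, and they do not improve the bound $k^D$ for the particular dictionaries of [7, 8].

## 5. CONCLUSION

In every dimension $D\ge2$, there are translation-invariant dictionaries in which OMP recovers all sparse signals exactly, without separation, in a number of steps proportional to the sparsity. Their pulses are dense in the unit sphere of $L_2$. For very rough Matérn and stretched exponential kernels, the worst case carries an extra factor $\log\log(1/\Delta)$. Larger exponents, noise and inexact selection are left open.

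## A. PROOFS

### A.1. Notation and kernel estimates

In Secs. A.1–A.5, $K$ is $(p,\mathbf A)$-rough and normalized as in Def. 1. Rescaling $K$ does not change the selections. We use three conventions.

- Constants $C,c$ depend only on $D$ and $\mathbf A$. Subscripts show further dependence.
- The exponent $p$ is small in terms of $D$, $\mathbf A$ and any auxiliary parameter that has been fixed. A term $o(1)$ tends to 0 with $p$, uniformly in the kernel, the residual and the scale.
- A length $t$, or a level $\tau=t^p$, is *small* if it is below a threshold depending only on $K$. This threshold is lowered finitely many times, so inequalities such as $C_Kt^p\le p$ may be assumed.

The function $\Phi$ is bounded below by a positive constant outside each neighborhood of 0. Hence (5) applies whenever $|x|$ or $\Phi(x)$ is small, and gives

$$c\,\Phi(x)^{1/p}\le|x|\le C\,\Phi(x)^{1/p}.\tag{6}$$

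Let $s=(D+p)/2$. We equip $H^s(\mathbb R^D)$ with the equivalent inner product $\langle f,g\rangle=(2\pi)^{-D}\int\widehat f\,\overline{\widehat g}/\widehat K$ and its norm $\|\cdot\|$. The usual norm is written $\|\cdot\|_{H^s}$. The reproducing kernel is $K(x-y)$, so

$$|g(x)-g(y)|^2\le2\Phi(x-y)\|g\|^2.\tag{7}$$

Let $L$ be the Fourier multiplier $1/\widehat K$. Then $LK=\delta_0$, and $\langle f,g\rangle=\int f\,Lg$ for Schwartz $g$.

Suppose that OMP has selected the set $X$ and has not stopped. We call the points of $S\cup X$ *nodes*. The correlation $r(x)=\langle\mathbf a(x),\mathbf r\rangle_{\mathcal H}$ satisfies

$$r=\sum_{y\in S\cup X}b_yK(\cdot-y),\qquad\langle r,g\rangle=\sum_yb_y\,g(y),\qquad r|_X=0.\tag{8}$$

We scale $r$ so that $\max|r|=1$ and $r=1$ at the next selected point. A set is *free* if it contains no point of $S$. It may contain any number of points of $X$.

Fix a smooth, radial, radially nonincreasing function $\chi$, equal to 1 on $B(0,1)$ and to 0 outside $B(0,2)$. Put

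$$\chi_t=\chi(\cdot/t),\qquad\phi=\chi-\chi_{1/2},\qquad\omega_t(x)=t^{-D}(1+|x|/t)^{-2D},\qquad N=2D+2.$$

The functions $\phi(2^{-j}\cdot)$ form a dyadic partition of unity. Since $D\ge2$, we have $\int|x|\,\omega_t\le Ct$. A *bump of size $m$ at scale $t$* is a smooth function $g$ supported in $\overline B(0,2t)$ with $|\partial^\alpha g|\le mt^{-|\alpha|}$ for $|\alpha|\le N$. When we cut a function into dyadic bumps, we stop at a fixed small scale depending on $K$ and call the outer part the *remainder*.

For real $\eta\in C_c^\infty$, put $[\eta]=\int|\zeta|(1+|\zeta|)^D|\widehat\eta(\zeta)|\,d\zeta$ and

$$Q_\eta(f,g)=\langle\eta f,\eta g\rangle-\tfrac12\langle\eta^2f,g\rangle-\tfrac12\langle f,\eta^2g\rangle.$$

This form only involves $\eta$ on the supports of $f$ and $g$. It is unchanged when a constant is added to $\eta$.

**Lemma 1.** *Let $t$ be small.*

*(a) Away from 0, $K$ is smooth, and all its derivatives decay rapidly. For small $|x|$ and $1\le|\alpha|\le N+1$, we have $|\partial^\alpha K(x)|\le Cp|x|^{p-|\alpha|}$.*

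*(b) Away from 0, the convolution kernel $J$ of $L$ satisfies $|J(x)|\le C_K|x|^{-2D-p}$. For $|x|\ge t$, it satisfies $|J(x)|\le Cp^{-1}t^{-p}|x|^{-2D}$.*

*(c) A bump $g$ of size $m$ at scale $t$ satisfies $|Lg|\le Cm\,p^{-1}t^{-p}\omega_t$.*

*(d) We have*
$$|Q_\eta(f,g)|\le Cp^{-1}t^{-p}[\eta(t\cdot)]^2\,\|f(t\cdot)\|_{H^{s-1}}\|g(t\cdot)\|_{H^{s-1}}.$$
*This also holds for $t=1$, with $C_K$ in place of $C$.*

*Proof.* By (4), the symbol $\ell=p/\widehat K$ satisfies $\ell\ge c|\xi|^{2s}$ and $|\partial^\alpha\ell|\le C_\alpha|\xi|^{2s-|\alpha|}$ for large $|\xi|$. Split $\widehat K$ and $\ell$ into a compactly supported part and dyadic pieces at high frequencies $2^i$. Integration by parts bounds the corresponding pieces of $\partial^\alpha K$ and $J$ by

$$Cp\,2^{i(|\alpha|-p)}(1+2^i|x|)^{-N-2}\quad\text{and}\quad Cp^{-1}2^{i(2D+p)}(1+2^i|x|)^{-N}.$$

Any order of differentiation and decay is available with constants depending on $K$. The compactly supported parts give Schwartz functions, which are absorbed at small scales. Summing over $i$ proves (a) and (b).

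For (c), use $|Lg|\le p^{-1}\int\ell\,|\widehat g|$ when $|x|\le4t$, and (b) otherwise.

For (d), put $\ell_t=t^{2s}\ell(\cdot/t)$. Then

$$\|f\|^2=(2\pi)^{-D}p^{-1}t^{-p}\int\ell_t\,|\widehat{f(t\cdot)}|^2,\qquad\ell_t(\xi)\ge c|\xi|^{2s}\ \text{ for }|\xi|\ge1.\tag{9}$$

Since $2s-2>0$ and $t$ is small, the second derivatives of $\ell_t$ are at most $C(1+|\xi|)^{2s-2}$. Expand both factors $\eta(t\cdot)$ in $Q$ as Fourier integrals, with frequencies $\zeta,\zeta'$. Up to a factor $-1/2$, the resulting multiplier is

$$\ell_t(\xi)-\ell_t(\xi-\zeta)-\ell_t(\xi-\zeta')+\ell_t(\xi-\zeta-\zeta').$$

Its modulus is at most

$$C|\zeta||\zeta'|(1+|\zeta|)^D(1+|\zeta'|)^D(1+|\xi|)^{s-1}(1+|\xi-\zeta-\zeta'|)^{s-1}.$$

Cauchy–Schwarz in $\xi$ gives (d). The case $t=1$ is identical. ∎

If $\eta$ vanishes on $S$, then $\langle r,\eta^2r\rangle=0$ by (8). Hence, for any cutoff $\eta_1$ equal to 1 near the support of $\eta$,

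$$\|\eta r\|^2=Q_\eta(r,r)=Q_\eta(\eta_1r,\eta_1r)-\langle\eta^2r,(1-\eta_1)r\rangle.\tag{10}$$

### A.2. Selected points repel one another

**Lemma 2.** *If $t$ is small and $B(x,8t)$ is free, then $\|\chi\,r(x+t\cdot)\|_{H^s}\le C$.*

*Proof.* Let $M$ be the supremum of the left side over all such $(x,t)$. It is finite because $r$ is bounded, $r\in H^s$ and $s>D/2$.

Apply (10) with $\eta=\chi_t(\cdot-x)$ and $\eta_1=\chi_{3t}(\cdot-x)$. By Lem. 1(b), the last term has modulus at most $Cp^{-1}t^{-p}$. Cover the support of $\eta_1$ by boundedly many balls of radius $t/4$ centered in it. Their eightfold dilates are free, so $(\eta_1r)(x+t\cdot)$ has $H^s$ norm at most $CM$. Its $L_2$ norm is at most $C$. By interpolation, its $H^{s-1}$ norm is at most $CM^{1-1/s}$.

Now (9) and Lem. 1(d) give $M^2\le CM^{2-2/s}+C$, so $M\le C$. ∎

**Lemma 3.** *If $r(x)=1$, then $\operatorname{dist}(x,S)\le C_K$ and $\operatorname{dist}(x,X)\ge c_K\operatorname{dist}(x,S)$.*

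*Proof.* Suppose that $R=\operatorname{dist}(x,S)\ge1$, and put $\eta_i=\chi_{4^{-i}R}(\cdot-x)$. Lem. 2 and a partition of unity at a fixed small scale give $\|\eta_1r\|\le C_KR^D$. By (10) and Lem. 1(b, d),

$$\|\eta_{i+1}r\|^2\le C_KR^{-2}\|\eta_ir\|^2+C_KR^{-p},\qquad1\le i\le D+1.$$

Thus $1=r(x)^2\le K(0)\|\eta_{D+2}r\|^2\le C_KR^{-p}$, which bounds $R$.

If $x\notin S$, we can therefore apply Lem. 2 with some $t\ge c_K\operatorname{dist}(x,S)$. The embedding $H^s\subset C^{p/2}$ shows that $r$ has no zero in $B(x,c_Kt)$. Since $r|_X=0$, the second claim follows. ∎

### A.3. The radial profile of the residual

Fix $\nu\in C_c^\infty(-1,1)$ with $\int\nu=1$ and $\int u\,\nu(u)\,du=\int u^2\nu(u)\,du=0$. Define

$$h_\tau(x)=K(0)-\int\max\{\Phi(x),\tau(1+pu)\}\,\nu(u)\,du,\qquad U_z(\tau)=\sum_yb_y\,h_\tau(y-z).$$

For small $\tau$, $h_\tau$ is a Schwartz function, and $U_z(\tau)=\langle r,h_\tau(\cdot-z)\rangle$. Two properties follow directly from the definition.

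**(P1)** If all nodes satisfy $\Phi(y-z)\ge(1+p)\tau$, then $U_z(\tau)=r(z)$.

**(P2)** If no node satisfies $\sigma_1<\Phi(y-z)<\sigma_2$, then $U_z$ is affine between $\sigma_1/(1-p)$ and $\sigma_2/(1+p)$. Its slope there is minus the sum of the $b_y$ with $\Phi(y-z)\le\sigma_1$.

An *average at $(z,t)$* is a function $\mu$, possibly signed, with $\int\mu=1$ and $|\mu|\le C\omega_t(\cdot-z)$.

**Lemma 4.** *Let $\tau=t^p$ be small.*

*(a) $Lh_\tau$ is $1+O(p)$ times an average at $(0,t)$.*

*(b) Let $\mu,\mu'$ be averages at $(z,t)$ and $(z',t')$, with $t'\le t$ and $|z-z'|\le Ct$. Then*
$$\Big|\int f(\mu-\mu')\Big|^2\le C\|f\|^2\,(pt^p+t^p-t'^p).$$

*Proof.* (a) The function $h_\tau-h_\tau(0)$ vanishes for $|x|\le ct$ and equals $\tau-\Phi$ for $|x|\ge Ct$. It is $p\tau$ times a fixed smooth function of $(\Phi-\tau)/(p\tau)$. By (5) and Lem. 1(a), its dyadic piece at scale $2^jt$ is a bump of size $Cp(2^jt)^p(1+|j|)$. Summing Lem. 1(c) over $j\ge-C$, and adding the remainder, gives $|Lh_\tau|\le Ct^{-D}+C_K\le Ct^{-D}$.

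Next, $h_\tau-K$ is supported in $B(0,Ct)$ and is bounded in modulus by $Cp\tau(1+\log_+(t/|x|))$. Its $L_1$ norm is thus at most $Cp\tau t^D$. Since $LK=\delta_0$, Lem. 1(b) gives $|Lh_\tau|\le Ct^D|x|^{-2D}$ for $|x|\ge Ct$. Finally,

$$\int Lh_\tau=1+\widehat K(0)^{-1}\int(h_\tau-K)=1+O(p).$$

(b) By Cauchy–Schwarz, it suffices to bound $\int\widehat K\,|\widehat\mu-\widehat{\mu'}|^2$. On $|\xi|\le1/t$, we have $|\widehat\mu-\widehat{\mu'}|\le Ct|\xi|$, which contributes at most $Cpt^p$. On $1/t<|\xi|\le1/t'$, both transforms are bounded, which contributes at most $C(t^p-t'^p)$. On $|\xi|>1/t'$, we have $\widehat K\le Cp\,t'^{D+p}$, and Plancherel's theorem bounds the contribution by $Cp\,t'^p$. ∎

Define the shell $\Sigma_z(\tau,\epsilon)=\{x:|\Phi(x-z)/\tau-1|<\epsilon\}$. It spans about $\epsilon/p$ dyadic scales.

**Lemma 5.** *Fix $0<a\le1/2$ and a nonzero $F\in C_c^\infty(1-a,1+a)$. Let $\tau$ be small, $\eta=F(\Phi/\tau)$ and $I=\{j\in\mathbb Z:|2^{jp}/\tau-1|<a\}$. For $p$ small in terms of $F$ and $a$,*

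$$\tau|Q_\eta(f,f)|\le Cp\,\|F'\|_\infty^2\Big(\|f\|_\infty^2+\sum_{j\in I}\|\phi\,f(2^j\cdot)\|_{H^s}^2\Big),$$

*where $C$ is independent of $F$ and $a$.*

*Proof.* By Lem. 1(a) and the chain rule, for $1\le|\alpha|\le N$,

$$|x|^{|\alpha|}|\partial^\alpha\eta|\le Cp\|F'\|_\infty+C_Fp^2\le Cp\|F'\|_\infty.\tag{11}$$

Write $f=f_\circ+\sum_{j\in I}f_j$, where $f_j=\phi(2^{-j}\cdot)f$. Put $n_j=\|\phi f(2^j\cdot)\|_{H^s}$ for $j\in I$, and $n_j=\|f\|_\infty$ otherwise. For small $p$, $I$ contains all integers within distance 3 of any $j$ whose annulus meets $\operatorname{supp}\eta$. So $Q_\eta(f_\circ,f_\circ)=0$, and $Q_\eta(f_\circ,f_j)$ either vanishes or involves separated supports.

Let $j,j'\in I$ with $|j-j'|\le2$. Subtract from $\eta$ one of its values on the $j$th annulus, and multiply by a cutoff equal to 1 on both annuli. By (11) and Lem. 1(d),

$$\tau|Q_\eta(f_j,f_{j'})|\le Cp\|F'\|_\infty^2\,n_jn_{j'}.$$

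All other terms are integrals against the kernel $-\frac12J(x-y)(\eta(x)-\eta(y))^2$. In these integrals, cut $f_\circ$ into dyadic pieces as well. On the annuli $j\in I$ and $j'$, with $|j-j'|\ge3$, (11) gives $|\eta(x)-\eta(y)|\le Cp\|F'\|_\infty|j-j'|$. By Lem. 1(b), this pair contributes to $\tau|Q_\eta|$ at most

$$Cp\|F'\|_\infty^2\,|j-j'|^2\,2^{-D|j-j'|}\,n_jn_{j'}.$$

Now sum, using $2n_jn_{j'}\le n_j^2+n_{j'}^2$ and the fact that $I$ is an interval. ∎

**Lemma 6.** *Fix $0<\epsilon\le1/2$. Let $\tau$ be small and $\Sigma_0(\tau,\epsilon)$ free. Write $U=U_0$, and let $\sigma$, $\sigma'$ and $t^p/\tau$ lie in $[1-\epsilon/4,1+\epsilon/4]$.*

*(a) There is $\tilde r$, equal to $r$ on $\Sigma_0(\tau,\epsilon/2)$, with $|\tilde r|\le1$ and $\tau\|\tilde r\|^2\le C_\epsilon$.*

*(b) $|U(\tau\sigma)|\le1+o(1)$ and $|U(\tau\sigma)-U(\tau\sigma')|\le C_\epsilon|\sigma-\sigma'|^{1/2}+o(1)$.*

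*(c) $\|\phi\,(r(t\cdot)-U(t^p))\|_{H^s}=o(1)$.*

*Proof.* (a) Take $\tilde r=F(\Phi/\tau)r$, where $0\le F\le1$, $F=1$ on $[1-\epsilon/2,1+\epsilon/2]$, and $a=3\epsilon/4$. Apply (10) and Lem. 5. The sum has at most $C/p$ terms, and Lem. 2 bounds each of them by $C$.

(b) An average $\mu$ at $(0,t)$ has absolute mass $o(1)$ outside $\Sigma_0(\tau,\epsilon/2)$. We may therefore replace $r$ by $\tilde r$ in such averages, at a cost $o(1)$. Lem. 4 gives

$$\Big|\int r\mu-U(\tau\sigma)\Big|\le C_\epsilon|t^p/\tau-\sigma|^{1/2}+o(1).\tag{12}$$

For the first claim, take $\mu\ge0$ and $t^p=\tau\sigma$. For the second, take $\mu$ proportional to $Lh_{\tau\sigma'}$.

(c) Split $\tilde r(t\cdot)$ at frequency 1. By (9), the high-frequency part has $H^s$ norm at most $C_\epsilon\sqrt p$. Each derivative of positive order of the low-frequency part is bounded by

$$C\|\tilde r\|\Big(\int_{|\xi|\le1/t}t^2|\xi|^2\widehat K\Big)^{1/2}\le C_\epsilon\sqrt p.$$

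So (c) holds with some constant in place of $U(t^p)$. By (12) with $\mu$ proportional to $\phi(\cdot/t)$, this constant is $U(t^p)+o(1)$. ∎

The next lemma is the strong maximum principle: a single selected point in a shell lowers the profile by a definite amount.

**Lemma 7.** *For each $0<\epsilon\le1/2$, there is $\delta\in(0,1/8]$, depending only on $\epsilon$, $D$ and $\mathbf A$, with the following property. Suppose that $p\le\delta$, that $\tau$ is small, that $\Sigma_z(\tau,\epsilon)$ is free, and that some $x_1\in X$ satisfies $|\Phi(x_1-z)/\tau-1|\le\delta$. Then $U_z(\tau)\le1-\delta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $z=0$ and $\delta\to0$, hence $p\to0$. By Lem. 6(b) and the Arzelà–Ascoli argument, we may assume that $1-U(\tau\sigma)$ converges uniformly for $|\sigma-1|\le\epsilon/4$. The limit $V(\sigma)$ is continuous and nonnegative, and $V(1)=0$.

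Fix $a\le\epsilon/4$ and a nonzero $F\in C_c^\infty(1-a,1+a)$. Put $\eta=F(\Phi/\tau)$ and $v=\chi-r$, so that $v=1-r$ on the shell. Since $\langle r,\eta^2r\rangle=0$,

$$\tau\|\eta v\|^2=\tau Q_\eta(v,v)+\tau\langle\chi,\eta^2v\rangle-\tau\langle r,\eta^2\rangle.\tag{13}$$

We examine each term along the sequence.

We have $(\eta v)(0)=0$ and $(\eta v)(x_1)\to F(1)$. By (7), the lower limit of the left side is at least $F(1)^2/2$.

The points $2^{jp}/\tau$, $j\in I$, have spacing comparable to $p$. So Lems. 5 and 6(c) bound the upper limit of $\tau Q_\eta(v,v)$ by $C\|F'\|_\infty^2\int_{1-a}^{1+a}V^2$. The second term on the right has modulus at most $C_K\tau\|F\|_\infty^2=o(1)$.

For the last term, let $G=F^2$. The identity $\int G''(\sigma)\max(u,\sigma)\,d\sigma=G(u)$ gives

$$\int G''(\sigma)h_{\tau\sigma}\,d\sigma=-\tau G_p(\Phi/\tau),\qquad G_p(\sigma)=\int(1+pu)\,G\Big(\frac{\sigma}{1+pu}\Big)\nu(u)\,du.$$

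By the moment conditions on $\nu$, we have $\|G_p-G\|_{C^N}\le C_Fp^3$. Thus $(G_p-G)(\Phi/\tau)$ is a sum of $O(1/p)$ bumps of size $C_Fp^3$, at scales whose $p$th powers are comparable to $\tau$. By Lem. 1(c), its inner product with $r$ has modulus at most $C_Fp/\tau$. Therefore

$$-\tau\langle r,\eta^2\rangle=\int G''(\sigma)U(\tau\sigma)\,d\sigma+o(1)\longrightarrow-\int G''V.$$

In the limit, (13) becomes

$$\tfrac12F(1)^2\le C\|F'\|_\infty^2\int_{1-a}^{1+a}V^2-\int(F^2)''V.$$

Let $F$ tend to the tent $(1-|\sigma-1|/a)_+$, with $\|F'\|_\infty\le2/a$ and $\|F''\|_1$ bounded. Then $(F^2)''$ converges weakly to the measure with density $2/a^2$ on $[1-a,1+a]$ and an atom of mass $-4/a$ at 1. Since $V(1)=0$,

$$\tfrac12\le a^{-2}\int_{1-a}^{1+a}(CV^2-2V).$$

For small $a$, the integrand is nonpositive. This is a contradiction. ∎

**Lemma 8.** *If $r(x)=1$, $\tau=\Phi(x-z)>0$ is small and $\Sigma_z(\tau,1/2)$ is free, then $U_z(\tau)\ge1-o(1)$.*

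*Proof.* Take $z=0$, and let $\tilde r$ be given by Lem. 6(a) for the width $1/2$. The ball $B(x,|x|/2)$ lies in $\Sigma_0(\tau,1/4)$. Hence $\Phi(y-x)\ge(1-Cp)\tau$ for all $y\in S$.

Fix $0<\epsilon<1/4$. Let $\sigma=\min_{y\in X}\Phi(y-x)>0$, and suppose that $\sigma\le(1-\epsilon)\tau$. For small $p$, the shell $\Sigma_x(\sigma/(1+p),\epsilon)$ is free, and (P1) gives $U_x(\sigma/(1+p))=1$. This contradicts Lem. 7. So $\sigma>(1-\epsilon)\tau$, and (P1) gives $U_x((1-2\epsilon)\tau)=1$.

The average defining this last value has absolute mass $o(1)$ outside $B(x,|x|/2)$. Lem. 4, applied to $\tilde r$, now gives $|U_0(\tau)-1|\le C\sqrt\epsilon+o(1)$. Here $C$ does not depend on $\epsilon$, and $\epsilon$ is arbitrary. ∎

### A.4. Selections inside a neck

A *neck* is a set $\mathcal N=\{x:\tau_-<\Phi(x-z)<\tau_+\}$, where $z\in S$, $\tau_-\ge0$, $\tau_+$ is small, and $\{x:\tau_-/2<\Phi(x-z)<2\tau_+\}$ is free.

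**Lemma 9.** *Let $p$ be small in terms of $D$ and $\mathbf A$. Suppose that $r(x)=1$, that $x$ lies in a neck $\mathcal N$, and that $X\cap\mathcal N\ne\emptyset$. Put*

$$t_1=\tau_-^{1/p},\qquad t=\Phi(x-z)^{1/p},\qquad t_2=\min_{y\in X\cap\mathcal N}\Phi(y-z)^{1/p}.$$

*Then $t<t_2$ and $t\le(C/p)\,t_1^{1-p}t_2^p$. In particular, $\tau_->0$. If $K$ is $(p,\mathbf A)$-balanced, then $t\le Ct_1$.*

*Proof.* Take $z=0$ and $\tau=t^p$. Let $\delta$ be given by Lem. 7 for $\epsilon=1/2$.

*a) The point $x$ lies in an annulus without nodes.* By Lems. 7 and 8, no node satisfies $|\Phi/\tau-1|\le\delta$. Let $\sigma_1<\tau<\sigma_2$ be the values of $\Phi$ at nodes that are nearest to $\tau$ on each side, allowing $\sigma_2=\infty$. By (P2), $U$ is affine between $\sigma_1/(1-p)$ and $\sigma_2/(1+p)$. Its slope is $-b$, where $b$ is the sum of the coefficients of the *inner* nodes, those with $\Phi\le\sigma_1$.

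We have $U(\tau)\ge1-o(1)$ by Lem. 8, and $U((1+\delta/2)\tau)\le1+o(1)$ by Lem. 6(b). Hence $b\tau\ge-o(1)$, and $U\ge1-o(1)$ between $\sigma_1/(1-p)$ and $\tau$. If $\sigma_1>\tau_-$, then $\sigma_1$ is attained in $X$, and Lem. 7 at level $\sigma_1/(1-p)$ gives a contradiction.

So $\sigma_1\le\tau_-$, and consequently $\sigma_2=t_2^p$. Applying Lem. 7 at level $\sigma_2/(1+p)$, we obtain

$$b\ge\frac{\delta}{2t_2^p},\qquad\frac t{t_2}\le(1+\delta)^{-1/p}.\tag{14}$$

By (6), the inner nodes satisfy $|y|\le C_1t_1$, and the others satisfy $|y|\ge8t_3$, where $t_3=t_2/(8C_1)$. We may assume $t\ge C_2t_1$, for a large constant $C_2$ chosen below, since otherwise all the conclusions hold.

*b) A comparison inequality.* Let $\mu$ be a probability measure on $\overline B(0,2t_3)$ such that

$$\int|y|\,d\mu\le Ct,\qquad\gamma:=\tau-\int\Phi\,d\mu\ge p\tau.\tag{15}$$

Put $\psi=K*\mu-K(\cdot-x)$, so that $\psi(0)=\gamma$. Put $g=\chi_{C_1t_1}(\psi-\gamma)$, or $g=0$ if $t_1=0$. For both measures used below, $g$ is smooth.

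The function $\psi-g$ equals $\gamma$ at the inner nodes and $(1-\chi_{4t_3})\psi$ at the other nodes. By (8),

$$\int r\,d\mu-1-\int r\,Lg=\gamma b+\langle r,(1-\chi_{4t_3})\psi\rangle.$$

By Lem. 1(a) and (15), the dyadic piece of $(1-\chi_{4t_3})\psi$ at scale $u\ge ct_2$ is a bump of size $Cp\,t\,u^{p-1}$. By Lem. 1(c), it contributes at most $Ct/u$ to the last term. The remainder contributes at most $C_Kt\le t/t_2$. So the last term is $O(t/t_2)$.

By (14), $\gamma b\ge cp(t/t_2)^p$ and $t/t_2=o(1)\,p\,(t/t_2)^p$. Since $|r|\le1$, the total variation norm satisfies

$$\|\mu-Lg\|_{\mathrm{TV}}\ge1+cp\,(t/t_2)^p.\tag{16}$$

*c) Rough kernels.* Let $\mu$ be the point mass at $\vartheta x$. By (5), $\Phi(\vartheta x)\le\vartheta^p(1+Cp)\tau$. So (15) holds for a small constant $\vartheta$ and all small $p$. For large $C_2$, Lem. 1(a) shows that $g$ is a bump of size $Cp\tau\,t_1/t$ at scale $C_1t_1$. Hence $\|Lg\|_1\le C(t_1/t)^{1-p}$. With (16), this gives $t\le(C/p)\,t_1^{1-p}t_2^p$.

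*d) Balanced kernels.* Let $\mu_0$ be the probability density proportional to $(1+|y|^2/t^2)^{-D}\chi_{t_3}(y)$. It satisfies $|\partial^\alpha\mu_0|\le Ct^{-|\alpha|}\omega_t$ for $|\alpha|\le N$, and $\mu_0\ge c\,\omega_t$ on $B(0,t_3)$. Placing one derivative on $K$ and the others on $\mu_0$ gives

$$|\partial^\alpha(K*\mu_0)|\le Cp\,t^{p-|\alpha|}\quad\text{on }B(0,t),\qquad1\le|\alpha|\le N.$$

For $0<\vartheta<1$, consider the vector

$$\Big(p^{-1}(\vartheta t)^{|\alpha|-p}\big[2\,\partial^\alpha K(-x)-\partial^\alpha(K*\mu_0)(0)\big]\Big)_{1\le|\alpha|\le D}.$$

Its norm is at most $C\vartheta^{1/2}$. If $\vartheta$ is a small constant, Def. 2 expresses it as $\int\mathbf j_{\vartheta t}(-y)\,d\mu_1(y)$, for a probability measure $\mu_1$ on $\{\vartheta t/A_0\le|y|\le\vartheta t\}$.

Take $\mu=(\mu_0+\mu_1)/2$. By (5) and Jensen's inequality,

$$\int\Phi\,d\mu\le\tfrac12(1+Cp)(1+\vartheta^p)\,\tau.$$

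So (15) holds if $\vartheta$ is chosen small enough, and then $p$.

By construction, $\partial^\alpha\psi(0)=0$ for $1\le|\alpha|\le D$. For large $C_2$, Taylor's formula shows that $g$ is a bump of size $Cp\tau(t_1/t)^{D+1}$ at scale $C_1t_1$. Therefore

$$|Lg|\le C(t_1/t)^{D+1-p}\,\omega_{t_1}\le C(t_1/t)^{1-p}\,\omega_t.$$

For large $C_2$, the measure $\mu-Lg$ is thus nonnegative on $B(0,t_3)$. Also $|\int Lg|=|\int g|/\widehat K(0)\le C_Kt^D\le t/t_2$. It follows that

$$\|\mu-Lg\|_{\mathrm{TV}}\le1+\Big|\int Lg\Big|+2\int_{|y|\ge t_3}|Lg|\le1+Ct/t_2.$$

For small $p$, this contradicts (16), by (14). Hence $t<C_2t_1$. ∎

### A.5. Proof of Th. 3

Fix $p$ small enough for Lem. 9, and consider any run of OMP. No point is selected twice, so at most $k$ selections lie in $S$. We count the others. Lem. 3 and a volume comparison give the following bound.

**(Packing)** For any $z\in\mathbb R^D$, $u>0$ and $M\ge1$, at most $C_{K,M}$ selected points satisfy both $|x-z|\le Mu$ and $\operatorname{dist}(x,S)\ge u/M$.

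Let $\Lambda=16^{1/p}$, and fix a small length $t_*\le1$. For a selected point $x\notin S$, let $d=\operatorname{dist}(x,S)$, let $z\in S$ be a nearest point, and let $T=S\cap\overline B(z,\Lambda d)$. We distinguish three cases.

*a) $d\ge t_*/\Lambda$.* Since $d\le C_K$, packing around each point of $S$ bounds the number of these selections by $C_Kk$.

*b) $\operatorname{diam}T\ge d/\Lambda$.* Order $S$ as $z_1,\dots,z_k$ so that each $z_i$ is as far as possible from the set of its predecessors. Call this distance $R_i$, with $R_1=\infty$. The $R_i$ are nonincreasing.

Let $u=d/(4\Lambda)$. Every point of $S$ is within $u$ of some $z_i$ with $R_i>u$. Two points of $T$ at distance at least $4u$ give two distinct such $z_i$. The later one satisfies

$$\frac d{4\Lambda}<R_i\le3\Lambda d,\qquad|x-z_i|\le2\Lambda d.$$

Packing around each $z_i$, $i\ge2$, at scale $R_i$ bounds the number of these selections by $C_Kk$.

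*c) $d<t_*/\Lambda$ and $\operatorname{diam}T<d/\Lambda$.* Here $\operatorname{dist}(T,S\setminus T)\ge\Lambda d/2$. Call a nonempty $T\subset S$ a *cluster* if $\operatorname{diam}T<\operatorname{dist}(T,S\setminus T)$.

Two clusters are nested or disjoint. Indeed, points $y_0\in T\cap T'$, $y_1\in T\setminus T'$ and $y_2\in T'\setminus T$ would satisfy $|y_0-y_1|<|y_0-y_2|<|y_0-y_1|$. So there are fewer than $2k$ clusters.

For each cluster arising in this case, fix $z_T\in T$ and put

$$\tau_-=4(\operatorname{diam}T)^p,\qquad\tau_+=\tfrac14\min\{t_*,\operatorname{dist}(T,S\setminus T)\}^p.$$

By (5), these data define a neck $\mathcal N_T$ centered at $z_T$. It contains $x$, because $d\le|x-z_T|\le2d$ and

$$\tau_-<d^p/4<\Phi(x-z_T)<2d^p\le\tau_+.$$

It remains to count the selections $x_1,x_2,\dots$ in one such neck. If $T$ is a singleton, then $\tau_-=0$, and Lem. 9 allows at most one.

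Otherwise, put $u_0=\tau_-^{1/p}\ge\Delta$ and $u_n=\Phi(x_n-z_T)^{1/p}\in(u_0,1)$. The ball $B(x_n,|x_n-z_T|/2)$ is free, so $\operatorname{dist}(x_n,S)\ge cu_0$. By packing, the number of $n$ with $u_n\le C_Ku_0$ is bounded in terms of $K$.

If $K$ is balanced, Lem. 9 shows that this covers every $n\ge2$. In general, Lem. 9 gives

$$\log(u_{n+1}/u_0)\le C_K+\tfrac12\log(u_n/u_0),$$

so it covers every $n\ge C\log\log(16+1/\Delta)$. Summing over the clusters proves both bounds. ∎

### A.6. Proofs of Th. 1 and Cor. 1

We check Defs. 1 and 2 for $K=K_{\lambda,p}$, with $\mathbf A$ depending on $D$ and $\lambda$ but not on $p$. Let $\Psi(x)=e^{-|x|^2}$, and note that $1-\lambda^{-p}$ is comparable to $p$.

*Roughness.* We have

$$\widehat K(\xi)=(1-\lambda^{-p})\sum_{j\ge0}\lambda^{-j(D+p)}\,\widehat\Psi(\lambda^{-j}\xi).$$

The term with $1\le\lambda^{-j}|\xi|<\lambda$ gives the lower bound in (4). Termwise differentiation and geometric summation give the upper bounds.

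For small $x\ne0$, choose $m$ with $1\le\lambda^m|x|<\lambda$. In the series for $\Phi$, replace $1-\Psi(\lambda^jx)$ by 0 for $j<m$ and by 1 for $j\ge m$. The sum becomes $\lambda^{-mp}=(1+O(p))|x|^p$, and the error is $O(p\lambda^{-mp})$. This proves (5).

*Balance.* For $u\ne0$ and $1\le|\alpha|\le D$, put

$$W_\alpha(u)=\sum_{j\in\mathbb Z}\lambda^{j|\alpha|}(\partial^\alpha\Psi)(\lambda^ju).$$

We claim that, for large $\lambda$, every nonzero vector $q=(q_\alpha)$ satisfies $q\cdot W(u)>0$ for some $u$.

Suppose first that $q$ is a unit vector involving a single degree $|\alpha|$. The function $\sum q_\alpha\partial^\alpha\Psi$ is nonzero and has integral zero, so it is positive at some $u\ne0$. By compactness, finitely many points $u$ serve for all such $q$, with a uniform positive margin. At these points, $W_\alpha\to\partial^\alpha\Psi$ as $\lambda\to\infty$. This proves the claim for these $q$, for all $\lambda\ge\lambda_0(D)$.

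For general $q$, let $q'$ be its nonzero component of lowest degree $n$. Since $W_\alpha(\lambda^iu)=\lambda^{-i|\alpha|}W_\alpha(u)$, we have $\lambda^{in}\,q\cdot W(\lambda^iu)\to q'\cdot W(u)$ as $i\to\infty$. The claim follows.

By compactness again, there is a finite set $E\subset\mathbb R^D\setminus\{0\}$ such that $\max_{u\in E}q\cdot W(u)\ge c>0$ for all unit $q$. For $t=\lambda^{-m}$,

$$\mathbf j_t(tu)_\alpha=\frac{1-\lambda^{-p}}p\sum_{j\ge-m}\lambda^{j(|\alpha|-p)}(\partial^\alpha\Psi)(\lambda^ju).$$

This tends to $(\log\lambda)W_\alpha(u)$ as $p\to0$ and $m\to\infty$. So, for small $p$ and large $m$, the convex hull of $\{\mathbf j_t(tu):u\in E\}$ contains a fixed ball about 0.

For an arbitrary small $t$, choose $m$ with $t/\lambda<\lambda^{-m}\max_{u\in E}|u|\le t$. The maps $\mathbf j_t$ and $\mathbf j_{\lambda^{-m}}$ differ by a diagonal scaling that is bounded above and below. This proves Def. 2.

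*Perturbation.* Adding a fixed multiple of $K_0$ changes $\widehat K$ by a nonnegative Schwartz function. It changes $\Phi$ by $O(|x|^2)$ and $\mathbf j_t$ by $O(t^{1-p}/p)$. After adjusting the thresholds, both definitions therefore hold with $2\mathbf A$. Th. 3, applied with $2\mathbf A$, proves Th. 1. ∎

For Cor. 1, let $g$ be real with unit norm. Approximate $|\widehat g|^2$ in $L_1$ by an even nonnegative $\widehat K_0\in C_c^\infty$ with the same integral. Let $K$ be as in Th. 1, with $\varepsilon$ small. Define a real unit-norm pulse by $\widehat{g_1}=\widehat K^{1/2}\,\widehat g/|\widehat g|$, where the ratio is 1 when $\widehat g=0$. Its kernel is $K$, and

$$\|g-g_1\|_{L_2}^2\le(2\pi)^{-D}\big\||\widehat g|^2-\widehat K\big\|_{L_1},$$

which can be made arbitrarily small. ∎

### A.7. Proof of Th. 2

*Upper bound.* Both kernels (3) are scale mixtures of Gaussians, so $\widehat K>0$. They are smooth away from 0 and decay rapidly with all derivatives. After multiplication by a constant,

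$$K(x)=K(0)-|x|^p+e(x),\qquad|\partial^\alpha e(x)|\le C_{K,\alpha}|x|^{2p-|\alpha|}\quad(0<|x|\le1).\tag{17}$$

Away from the origin, the Fourier transform of $-|x|^p$ is

$$p\,2^{D+p-1}\pi^{D/2}\,\frac{\Gamma((D+p)/2)}{\Gamma(1-p/2)}\,|\xi|^{-D-p}.$$

By dyadic decomposition of $e$, the difference between $\widehat K$ and this function has derivatives $O_{K,\alpha}(|\xi|^{-D-2p-|\alpha|})$ at infinity. So $K$ is $(p,\mathbf A)$-rough with $\mathbf A$ depending only on $D$, and Th. 3 gives (i).

*Lower bound.* From now on, all constants may depend on $K$, and residuals are not rescaled.

*a) A cluster that creates a well.* We first find distinct points $\theta_1,\dots,\theta_{k_0}$ and nonzero weights with $\sum c_i=0$ such that

$$w(u)=-\sum_ic_i|u-\theta_i|^p\quad\text{satisfies}\quad c(1+|u|)^{p-2}\le-w(u)\le C(1+|u|)^{p-2}.\tag{18}$$

The Laplacian of $|u|^p$ is the positive, locally integrable function $p(p+D-2)|u|^{p-2}$. So $w_0=-|\cdot|^p*\nabla^2\chi$ obeys these bounds.

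Replace $\nabla^2\chi$ by the measure on $h\mathbb Z^D$ whose masses are $h^D$ times the finite-difference Laplacian of $\chi$. Its moments of orders 0 and 1 vanish. As $h\to0$, it converges weakly to $\nabla^2\chi$, with bounded support and total variation. The corresponding $w$ therefore converges to $w_0$ locally uniformly. For large $|u|$, Taylor's formula gives

$$|w-w_0|\le\varepsilon_h|u|^{p-2}+C|u|^{p-3},\qquad\varepsilon_h\to0.$$

Any sufficiently small $h$ thus gives (18).

*b) The first selection.* For small $\rho$, run OMP on the signal with correlation $f=\rho^{-p}\sum_ic_iK(\cdot-\rho\theta_i)$. Let $x_1,x_2,\dots$ be the selections, and $r_n$ the residual correlation after $n$ steps. By (17),

$$f(\rho u)=w(u)+O\big(\rho^p(1+|u|)\big),\qquad|u|\le1/(2\rho).$$

Since $\sum c_i=0$, we also have $|\partial^\alpha f(x)|\le C\rho^{1-p}|x|^{p-1-|\alpha|}$ for $|x|\ge C\rho$ and $|\alpha|\le N$. Put $m=\max|w|$. It follows that $|x_1|\le C\rho$ and $f(x_1)=-m+O(\rho^p)$. Hence

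$$r_1(\rho u)=m+w(u)+O\big(\rho^p(1+|u|)\big),\qquad|u|\le1/(2\rho).$$

*c) Later selections.* Suppose that $x_2,\dots,x_n$ lie outside $B(0,R\rho)$, where $R_0\le R\le\rho^{-p}$ and $R_0$ is a large constant.

The function $r_1-r_n$ is the interpolant of $r_1$ at $x_1,\dots,x_n$ of least norm. Since $r_1(x_1)=0$, the function $(1-\chi_{R\rho/2})r_1$ is another interpolant. It is a sum of bumps of bounded size at dyadic scales $t\ge cR\rho$, plus a remainder of bounded norm. By Lem. 1(c), each bump has norm at most $Ct^{-p/2}$. So $\|r_1-r_n\|\le C(R\rho)^{-p/2}$.

Since $r_1-r_n$ vanishes at $x_1$, (7) gives

$$r_n(\rho u)=m+w(u)+O\big((1+|u|)R^{-p/2}\big),\qquad|u|\le R.$$

Let $R'=R^{p/8}$. By (18), we have $0\le m+w\le m-cR'^{\,p-2}$ on $|u|\le R'$. For a large constant $C_3$, we have $m+w\ge m-\frac c2R'^{\,p-2}$ on $|u|=C_3R'$. On both sets the error is $O(R'^{-3})$, which is negligible when $R_0$ is large. So OMP continues, and $x_{n+1}$ lies outside $B(0,R'\rho)$.

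Start with $n=1$ and $R=\rho^{-p}$, and iterate $R\mapsto R^{p/8}$ while $R\ge R_0$. For small $\rho$, this shows that every run takes at least $n_0$ steps, where $n_0\ge c\log\log(1/\rho)$. The separation of the support is a fixed multiple of $\rho$, so we can choose $\rho$ to make it equal to $\Delta$.

*d) Many clusters.* Keep $\rho$ fixed. Add together $M=\lfloor k/k_0\rfloor$ translates of this signal, and let their mutual distances tend to infinity. Take one run for each configuration in this sequence. We show by induction on $n\le Mn_0$ that, along a subsequence, the following holds:

- the runs have at least $n$ steps;
- each of the first $n$ selections converges in the frame of one of the copies;
- the limits attached to each copy form the beginning of a run for that copy alone.

Assume this for some $n<Mn_0$. The Gram matrices of the selected atoms converge to an invertible block-diagonal matrix. The residual correlation therefore differs from the sum of the translated single-copy residuals by a term that tends uniformly to 0. Some copy has received fewer than $n_0$ selections, so at least one of these residuals is nonzero. Hence the run continues. Along a further subsequence, its next selection converges to a maximizer of the modulus of a nonzero single-copy residual. This completes the induction.

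Thus, when the copies are far enough apart, every run takes at least $Mn_0\ge c_Kk\log\log(1/\Delta)$ steps. ∎
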